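# Test the Units or Run the Plant? An Exponential Separation in Robust Bayesian Optimization of Deep Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization of a function network can collect data in two ways: by evaluating nodes separately at chosen inputs, or by running the whole network. The BONSAI algorithm of Kudva and Paulson is stated for the first and analyzed for the second. We ask whether the choice matters, and whether the exponential dependence on depth in existing regret bounds is real for networks drawn from the Gaussian process prior. We study layered networks with a max-min objective and noisy observations. Below a sharp lengthscale threshold, every algorithm that evaluates nodes separately needs exponentially many evaluations in the depth to improve on a blind guess. On finite design sets, BONSAI has the same limitation even when it runs the whole network. In contrast, below a second explicit threshold, equal to the first for chains, an algorithm that sees only the final output has sublinear regret over a continuous design space, with no dependence on the depth. For nominal problems of width one or two, its regret is $T^{1/2+o(1)}$ at any fixed confidence level. The main step shows that the near-optimal designs of an arbitrarily deep network have the same volume exponent as those of a single layer.

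## 1. Introduction

Many engineering models are assembled from subsystems, each of which passes its output to the next. Bayesian optimization (BO) of function networks [2] places a Gaussian process (GP) prior on each subsystem and combines the resulting surrogates. BONSAI [1] extends this approach to worst-case design through a two-stage form of Thompson sampling. In experiments, these methods often need far fewer evaluations than black-box BO.

Their guarantees deteriorate quickly as the network gets deeper. The bounds in [3–6] contain products of Lipschitz constants along paths, and so does the constant $L_{\mathrm{net}}$ in the Bayesian regret bound of [1]. Li and Scarlett [6] show that such a factor is unavoidable in the worst case over a reproducing kernel Hilbert space (RKHS) ball. This does not tell us what depth costs for a typical network drawn from the prior.

The formulation in [1] suggests a second question. Its Algorithm 1 evaluates each node at an input computed from a *sampled* network. For acyclic graphs, its authors propose a simplification in which each node receives the *true* output of its parents, and their analysis concerns this version. In process terms, the first version tests the units and the second runs the plant. Separate node evaluations are also used in [5], and a related distinction is drawn in [7]. We know of no result that compares the statistical power of the two.

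In this work, we answer both questions for layered networks, also known as deep GPs [8]. Our contributions are:

1. We prove that, above a sharp threshold in the slope of the prior, every algorithm based on noisy node evaluations has linear regret for a time exponential in the depth (Theorem 1).
2. We prove the same for the version of BONSAI that runs the whole network, even with only two designs (Theorem 2).
3. We determine the volume exponent of the near-optimal designs, uniformly in the depth (Theorem 3).
4. We deduce regret bounds with no dependence on the depth, using only the noisy final output (Theorem 4). The design enters only the first layer, so no later stage can correct an error.

Table 1 compares these results with earlier ones.

**Table 1.** Dependence of regret bounds on the depth $n$.

| Work | Model | Data | Dependence on depth |
|---|---|---|---|
| Xu et al. [5] | RKHS | noisy node queries | upper: products of Lipschitz constants |
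| Li and Scarlett [6] | RKHS | noise-free runs | upper and lower: exponential |
| Kudva and Paulson [1] | GP prior | noisy runs | upper: products of Lipschitz constants |
| Theorem 1 | GP prior | noisy node queries | lower: exponential, every algorithm |
| Theorem 2 | GP prior | noisy runs | lower: exponential, BONSAI |
| Theorem 4 | GP prior | noisy final output | upper: none |

Several of our tools come from elsewhere. Dunlop et al. [9] treat a deep GP as a Markov chain in the depth. Kozdoba and Mannor [10] identify the sharp threshold for a non-degenerate limit with the squared exponential kernel. Lemma 2 is a quantitative version of that convergence, and we do not claim the threshold for the prior as new. Random shifts of a stationary GP were used for lower bounds by Scarlett [12]. Inverse branches with bounded distortion are standard for non-uniformly expanding maps [13]. Our algorithm is the subsampling scheme of Wang, Audibert and Munos [14], who assume a volume estimate of the kind that Theorem 3 proves.

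Section 2 describes the problem, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Problem Description

Let $\mathcal X\subseteq[0,1]^d$ be a compact design set with at least two points. Let $\mathcal W=\{w_1,\dots,w_m\}\subset\mathbb R^{d_w}$ be a set of distinct scenarios; $m=1$ is the nominal case. A network of width $d$ and depth $n$ is defined by

$$h_1=F_1(x,w),\qquad h_k=F_k(h_{k-1})\quad(2\le k\le n),\qquad g(x,w)=e_1^\top h_n,$$

where each layer $F_k$ takes values in $\mathbb R^d$. We seek

$$G^\star=\max_{x\in\mathcal X}G(x),\qquad G(x)=\min_{w\in\mathcal W}g(x,w).$$

The $nd$ coordinates of the layers are the nodes. They are independent centered GPs with a known covariance $\Sigma(|z-z'|)$, where $\Sigma(0)=1$. The kernel is squared exponential, or Matérn with smoothness greater than 2. By stationarity, the expected value of a blind guess, $b_n=\mathbb E\,G(x)$, does not depend on $x$.

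All observations carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. We consider two kinds of evaluation.

- A **node query** chooses a node and an input, and returns the noisy value of that node. First-layer inputs lie in $[0,1]^d\times\mathcal W$.
- A **network run** chooses $(x,w)\in\mathcal X\times\mathcal W$, propagates it through the true network, and returns noisy node outputs.

For designs $x_1,\dots,x_T$, the robust regret and the Bayesian cumulative regret are

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(G^\star-G(x_t)\big),\qquad \mathrm{BCR}_T=\mathbb E\,\mathrm{Reg}_T .$$

The relevant hyperparameter is $s=\sqrt{-\Sigma''(0)}$, the standard deviation of a partial derivative of a node. With $\chi_d$ the length of a standard Gaussian vector in $\mathbb R^d$, define

$$s_-=\exp(-\mathbb E\log\chi_d),\qquad s_+=\exp(-\mathbb E\log\chi_1)\approx1.887 .$$

The largest and smallest Lyapunov exponents of the layers are $\log(s/s_-)$ and $\log(s/s_+)$ [11]. We have $s_-\le s_+$, with equality for chains ($d=1$). For the Matérn 5/2 kernel used in [1], with unit variance and lengthscale $\ell$, we have $s=\sqrt{5/3}/\ell$. Hence $\ell\le0.68$ gives $s>s_+$ at every width.

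Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the kernel, $d$, $\mathcal X$, $\mathcal W$, $\sigma$ and the parameter $\eta$ below. They never depend on $n$, $T$, $\delta$ or $\varepsilon$. We always take $\delta\in(0,1/2]$, so constant factors can be absorbed into $\delta^{\pm C}$.

## 3. The Cost of Depth

### 3.1 Node queries

**Theorem 1.** *Let $s>s_-$.*

*(i) There is $c_0>0$ such that $\mathbb E\,G^\star\ge b_n+c_0$ for every $n$.*

*(ii) Every algorithm that makes at most $T$ node queries and returns $\hat x\in\mathcal X$ satisfies*

$$\mathbb E\,G(\hat x)\le b_n+C\big(1+\sqrt T/\sigma\big)e^{-cn},$$

*with $C,c$ independent of $\sigma$. This holds even if $F_2,\dots,F_n$ are revealed and only first-layer queries are counted.*

*If instead $s<s_-$ and $\mathcal X$ is finite, then $\mathbb E[G^\star-\min_{\mathcal X}G]\le Ce^{-cn}$, so every design is nearly optimal.*

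Thus, for $s>s_-$ and large $n$, any method that makes one query per node per iteration has $\mathrm{BCR}_T\ge c_0T/2$ for all $T\le e^{cn}$. This includes Algorithm 1 of [1] as written, with its initialization counted in $T$.

### 3.2 BONSAI with network runs

By *forward BONSAI* we mean the acyclic simplification in [1]. Each network run records, for every node, its exact input and its noisy output. The algorithm fits each node by GP regression on its own records and draws one function per node independently. It then chooses a max-min design of the sampled network, breaking ties by a fixed rule. The rule for choosing the scenario plays no role below.

**Theorem 2.** *Let $s>s_-$ and let $\mathcal X$ be finite. If forward BONSAI chooses $x_{t+1}$ after $t$ network runs, however these were placed, then*

$$\big|\mathbb E\,G(x_{t+1})-b_n\big|\le C(1+t)^Ce^{-cn}.$$

Consequently, any bound $\mathrm{BCR}_T\le A_nT^{a}$ with $a<1$ for this algorithm must have $A_n\ge e^{cn}$ for large $n$. A better analysis cannot remove the exponential network constant. On the same instances, an ordinary bandit algorithm has $\mathrm{BCR}_T\le C\sqrt{T\log T}$ (Appendix D).

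**Remark 1.** For $m=1$, exact Thompson sampling on finitely many designs has regret of order $\sqrt{T\log T}$ [15]. There is no contradiction, because node-wise regression is not the exact posterior under network runs. It ignores that the recorded input of one layer is the exact output of the previous layer.

### 3.3 The volume of near-optimal designs

On a continuous design set, it is not clear that any algorithm can do better. The objective oscillates on exponentially small scales, and its maximum might be confined to a spike of exponentially small volume. The next theorem rules this out.

Let $\lambda$ be the product arcsine law on $[0,1]^d$, that is, the law of $(\sin^2(\pi U_i/2))_{i\le d}$ for independent uniform $U_i\in[0,1]$. We use it in place of the uniform law only to handle boundary maxima of shallow networks. Put $\beta=md/2$.

**Theorem 3.** *Let $s>s_+$, $\mathcal X=[0,1]^d$ and $\eta\in(0,1/2)$.*

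*(i) Let $m=1$. For every $n$ and $\delta$, with probability at least $1-\delta$,*

$$\delta^{C}\varepsilon^{\beta}\ \le\ \lambda\{x:G(x)\ge G^\star-\varepsilon\}\ \le\ \delta^{-C}\varepsilon^{\beta-\eta}\qquad\text{for all }\varepsilon\in(0,1].\tag{1}$$

*(ii) For $m\ge2$, the same holds with $\delta$ and $\varepsilon$ restricted to be at least $e^{-cn}$.*

*(iii) For every $m$, $n$ and $\delta$, with probability at least $1-\delta$, we have $\lambda\{G\ge G^\star-\delta\}\ge\delta^C$.*

The proof has two parts. First, however many layers have been applied, the image of $\lambda$ has a density bounded below on some ball. Second, after $O(\log(1/\delta))$ further layers, this ball and the entire reachable set have *exactly the same image*. The optimum can therefore be reached from inside the ball through a shallow network.

### 3.4 A black-box algorithm with depth-free regret

**Algorithm 1.** The input is a budget of $T\ge2$ network runs.

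1. Set $\varepsilon_T=T^{-1/\max(2,\beta+1)}$ and $N=\lceil\varepsilon_T^{-\beta}\rceil$. Draw $X_1,\dots,X_N$ independently from $\lambda$.
2. A *pull* of $X_i$ runs the network once in each scenario and records only the noisy final outputs.
3. After $k$ pulls, the index of $X_i$ is the smallest of its $m$ sample means plus $\sigma\sqrt{2\log(2mNT^2)/k}$. The index is infinite for $k=0$.
4. Repeatedly pull a design of largest index until the budget is spent.

The algorithm uses neither the depth nor the kernel.

**Theorem 4.** *Let $s>s_+$, $\mathcal X=[0,1]^d$ and $\eta\in(0,1/2)$. For all $n$ and $T\ge2$, Algorithm 1 satisfies*

$$\mathrm{BCR}_T\le CT^{1-c}.$$

*Moreover, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le\delta^{-C}\,T^{\alpha+\eta},\qquad\alpha=\max\Big\{\frac12,\ \frac{md}{md+2}\Big\}.\tag{2}$$

*Bound (2) holds for all $n$ and $T\ge2$ if $m=1$, and for $2\le T\le e^{cn}$ if $m\ge2$.*

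Recommending a uniformly chosen $x_t$ gives expected optimality gap $\mathrm{BCR}_T/T$. Hence a number of network runs independent of $n$ achieves a gap below $c_0/2$, while node queries need $e^{cn}$ evaluations to do so. For $md\le2$, the exponent $\alpha=1/2$ is that of the optimal regret for a single one-dimensional GP [12].

**Remark 2.** The proof of Theorem 1 also shows that a random implementation error of size $e^{-cn}$ erases the advantage of every design. Theorem 4 therefore concerns systems in which a design can be repeated exactly, such as simulators with a noisy readout. Its designs are robust to the listed scenarios only.

## 4. Conclusion

For deep layered networks drawn from the prior, the cost of depth depends on how data are collected and used. Node-wise surrogates must predict a trajectory, which requires exponential precision. Repeating a run that performed well requires no prediction, and Theorem 3 shows that such runs are common at every depth.

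Several questions remain. For $d\ge2$ and $s_-<s\le s_+$, we prove the separation only for finite design sets, and we do not know whether Theorem 3 holds. Theorem 2 is likewise restricted to finite design sets. Our lower bounds need positive noise. Finally, the power of $\delta$ in (2) and the exponent in the bound on $\mathrm{BCR}_T$ depend on a Gaussian small-ball probability and are not explicit.

## Appendix A. Preliminaries

### A.1 Notation and standard facts

We write $B(u,r)$ for a closed ball and $\operatorname{vol}$ for Lebesgue measure. Each layer $F$ has the following standard properties [17–19].

**(F1)** $F$ is almost surely $C^2$, and for every $p\ge1$,

$$\mathbb E\sup_{B(0,R)}\big(1+|F|+\|DF\|+\|D^2F\|\big)^p\le C_p(1+R)^{1/2}.$$

Indeed, the supremum over a unit cube has all moments, and polynomially many unit cubes cover the ball.

**(F2)** The entries of $DF(u)$ are independent $\mathcal N(0,s^2)$ variables. If $|u-u'|=r$, then $|F(u)-F(u')|$ has the law of $\sqrt{v(r)}\,\chi_d$, where $v=2-2\Sigma$. The function $v$ is increasing, $v(r)\le s^2r^2$, and $v(r)/(s^2r^2)\to1$ as $r\to0$.

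**(F3)** The spectral density is positive. Hence, on any compact set, $F$ lies within any given positive uniform distance of any continuous function with positive probability. Also, for fixed $q$ and $r>0$, the Gram matrices of $q$ points at mutual distances at least $r$ have eigenvalues bounded away from zero.

If $\Phi$ is a composition of layers, the law of $\Phi(u+\cdot)$ does not depend on $u$. Conditioning on earlier layers then shows that the layers, each recentered at its input along the orbit of a fixed point, are independent and have their prior laws. In particular, the Jacobians along an orbit are independent Gaussian matrices.

We also use Harris' theorem in the form of [16, Theorem 1.2]. Let $P$ be a Markov kernel and $V\ge0$ a function with $PV\le aV+C$ for some $a<1$. Suppose that on each sublevel set of $V$ the measures $P(u,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant probability measure $\Pi$, and for bounded measurable $\varphi$,

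$$|P^k\varphi(u)-\Pi\varphi|\le Ce^{-ck}(1+V(u))\sup|\varphi| .$$

### A.2 Supporting lemmas

**Lemma 1 (Growth).** *If $\Phi$ is a composition of $k\ge1$ consecutive layers and $p\ge1$, then*

$$\mathbb E\sup_{B(0,R)}(1+|\Phi|)^p\le C_p(1+R)^{1/2},\qquad \mathbb E\sup_{B(0,R)}\big(\|D\Phi\|+\|D^2\Phi\|\big)^p\le C_p^k(1+R).$$

*Proof.* Number the layers $1,\dots,k$. Put $R_0=R$ and $R_i=\sup_{B(0,R_{i-1})}|F_i|$. Let $L_i$ be the supremum of $1+|F_i|+\|DF_i\|+\|D^2F_i\|$ over $B(0,R_{i-1})$, so that $1+R_i\le L_i$.

By (F1) and Jensen's inequality, $a_i=\mathbb E(1+R_i)$ satisfies $a_i\le C_1a_{i-1}^{1/2}$. Hence $a_i\le\max(C_1^2,1+R)$ for all $i$. The first claim follows from $\mathbb E(1+R_k)^p\le C_pa_{k-1}^{1/2}$.

By the chain rule, both derivatives of $\Phi$ are bounded by $k\prod_iL_i^2$. By (F1),

$$\mathbb E\big[L_i^{2p}(1+R_i)\mid F_1,\dots,F_{i-1}\big]\le C_{2p+1}(1+R_{i-1}).$$

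Iterating gives the second claim. ∎

In particular, $S=\sup_{[0,2]^d\times\mathcal W}|g|$ satisfies $\mathbb E S^2\le C$.

**Lemma 2 (Mixing).** *Let $s>s_-$. There is $\theta\in(0,1/2)$ with the following property. For each $q\ge2$ there is an exchangeable, absolutely continuous law $\pi_q$ on $\mathbb R^q$ such that*

$$\big|\mathbb E\,\psi(g(z_1),\dots,g(z_q))-\pi_q\psi\big|\le Ce^{-cn}\Big(1+\sum_{i<j}|z_i-z_j|^{-\theta}\Big)$$

*for all distinct inputs $z_i$ and all measurable $\psi$ with $|\psi(y)|\le1+|y|^2$. Here $C,c$ may depend on $q$, and $d_w=0$ is allowed.*

*Proof.* The function $\theta\mapsto\mathbb E(s\chi_d)^{-\theta}$ has value 1 and derivative $-\log(s/s_-)<0$ at zero. Choose $\theta\in(0,1/2)$ at which it is less than 1.

The configurations $U_k=(h_k(z_i))_{i\le q}$ form a Markov chain on $q$-tuples of distinct points of $\mathbb R^d$. Put $V(u)=\sum_{i<j}|u_i-u_j|^{-\theta}$. By (F2), there is $a<1$ such that

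$$\mathbb E\big(\sqrt{v(r)}\,\chi_d\big)^{-\theta}\le ar^{-\theta}+C\qquad\text{for all }r>0.$$

Hence $PV\le aV+C$ and $\mathbb EV(U_1)\le C+\sum_{i<j}|z_i-z_j|^{-\theta}$.

On a sublevel set of $V$, (F3) shows that the next state is a centered Gaussian with covariance between $cI$ and $qI$. These laws dominate a common nonzero measure, so Harris' theorem applies. The invariant law $\Pi$ is exchangeable by uniqueness.

Let $\pi_q$ be the law of $(e_1^\top F(u_i))_{i\le q}$, where $u\sim\Pi$ and $F$ is an independent layer. It is an exchangeable mixture of non-degenerate Gaussians. For $n\ge2$, apply Harris' theorem from $U_1$ to $U_{n-1}$ with $\varphi(u)=\mathbb E\,\psi((e_1^\top F(u_i))_i)$, which is bounded by $1+q$. The case $n=1$ follows by enlarging $C$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

*Part (i).* For distinct $x,x'\in\mathcal X$,

$$\mathbb EG^\star-b_n\ge\tfrac12\,\mathbb E|G(x)-G(x')| .$$

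The right side is positive for each $n$, since the $2m$ values of $g$ involved have a joint density. By Lemma 2, it converges to the corresponding expectation under $\pi_{2m}$, which is positive for the same reason.

*Part (ii).* Fix $r\in(0,1]$, and let $\Delta$ be uniform on $[0,r]^d$ and independent of everything else. Let $G_r(x)$ be the average of $G$ over $x+[0,r]^d$.

Consider a second experiment, with expectation $\mathbb E'$, in which first-layer queries at $(x,w)$ are answered using $F_1(x+\Delta,w)$. The algorithm then faces a network that has the prior law and objective $G(\cdot+\Delta)$. Therefore

$$\mathbb E\,G(\hat x)=\mathbb E'G(\hat x+\Delta).$$

Let $L$ be the Lipschitz constant of $F_1$ in $x$ on $[0,2]^d\times\mathcal W$. Given the network and $\Delta$, the chain rule bounds the Kullback–Leibler divergence between the two transcripts by $TL^2dr^2/(2\sigma^2)$. Pinsker's inequality gives

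$$\big|\mathbb E'G(\hat x+\Delta)-\mathbb E\,G(\hat x+\Delta)\big|\le\mathbb E[SL]\,r\sqrt{dT}/\sigma\le Cr\sqrt T/\sigma .$$

In the original experiment, $\Delta$ is independent of the pair formed by the network and $\hat x$. Hence

$$\mathbb E\,G(\hat x)\le\mathbb E\sup_{x\in[0,1]^d}G_r(x)+Cr\sqrt T/\sigma.\tag{3}$$

Fix $x$, and let $\tau$ be the difference of the uniform laws on $x+[0,r]^d$ and $[0,r]^d$. By Lemma 2 with $q=2m$, the quantity $\mathbb E[G(y)G(y')]$ differs from a constant by at most $Ce^{-cn}(1+|y-y'|^{-\theta})$. Since $\tau$ has total mass zero and $\theta<d$,

$$\mathbb E\big(G_r(x)-G_r(0)\big)^2=\iint\mathbb E[G(y)G(y')]\,\tau(dy)\,\tau(dy')\le Ce^{-cn}r^{-\theta}.$$

The function $G_r$ is $CS/r$-Lipschitz on $[0,1]^d$, and $\mathbb EG_r(0)=b_n$. Take a net of mesh $r^2$ with at most $Cr^{-2d}$ points. Bounding the maximum over the net by the square root of the sum of squares gives

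$$\mathbb E\sup_xG_r(x)\le b_n+Cr+Cr^{-d-1}e^{-cn/2}.$$

Choose $r=e^{-cn/(2d+4)}$ and substitute into (3).

*The case $s<s_-$.* Choose $\theta\in(0,1)$ with $a=\mathbb E(s\chi_d)^\theta<1$. Let $D_0=|x-x'|$ and $D_k=|h_k(x,w)-h_k(x',w)|$. By (F2), $\mathbb ED_k^\theta\le a^kD_0^\theta$, and

$$\mathbb E|g(x,w)-g(x',w)|\le\mathbb E\min(2,sD_{n-1})\le C\,\mathbb ED_{n-1}^\theta .$$

Sum over the finitely many choices of $x,x',w$. ∎

### B.2 Proof of Theorem 2

We may assume $n\ge2$. Put $N=|\mathcal X|$ and $q=Nm$. Draw in advance the noise for the $i$th run at each point of $\mathcal X\times\mathcal W$. A vector $\mathbf a$ of run counts with total $t$ then determines a data set $\mathcal D_{\mathbf a}$. Let $p_x(\mathbf a)$ be the probability that the sampling rule chooses $x$ from these data. We first treat a deterministic $\mathbf a$.

Let $\mathbf K$ be the Gram matrix on $\mathcal X\times\mathcal W$. On this set, each first-layer node has regression covariance

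$$\big(\mathbf K^{-1}+\sigma^{-2}\operatorname{diag}\mathbf a\big)^{-1}\succeq r^2I,\qquad r^{-2}=\|\mathbf K^{-1}\|+t/\sigma^2 .$$

We can therefore generate the sampled first layer as $\widehat F_1(z)=Z_z+r\xi_z$ for $z\in\mathcal X\times\mathcal W$. Here the $\xi_z$ are independent standard Gaussian vectors, independent of everything else.

For $k\ge2$, condition on the true functions, noise and sampling variables of layers $1,\dots,k-1$. This fixes the inputs recorded for layer $k$, while $F_k$ and its noise keep their prior laws. A posterior draw, averaged over the data, has the prior law. Thus $\widehat F_k$ has the prior law conditionally. It follows that

$$\phi=e_1^\top\widehat F_n\circ\dots\circ\widehat F_2$$

is a prior network of depth $n-1$, independent of $(Z,\xi)$.

Let $J(\xi)$ be the indicator that $x$ is chosen, minus $1/N$. Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality,

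$$\mathbb E\big(p_x(\mathbf a)-1/N\big)^2\le\mathbb E\Big[\big(\mathbb E[J(\xi)\mid\mathcal D_{\mathbf a},Z,\phi]\big)^2\Big]=\mathbb E[J(\xi)J(\xi')].$$

Given $(Z,\xi,\xi')$, the product $J(\xi)J(\xi')$ is a bounded function of the values of $\phi$ at $2q$ almost surely distinct points. This function has mean zero under $\pi_{2q}$. Indeed, permuting the designs within the first $q$ coordinates preserves $\pi_{2q}$ and the second factor. The first factor averages to zero over these permutations, since ties have probability zero.

Given $Z$, the difference of any two of the $2q$ points is Gaussian with covariance $2r^2I$. Its length therefore has $(-\theta)$th moment at most $Cr^{-\theta}$. Lemma 2 gives

$$\mathbb E\big(p_x(\mathbf a)-1/N\big)^2\le C(1+t)e^{-cn}.$$

There are at most $(1+t)^q$ count vectors. Summing over them bounds the same second moment at the actual, random count vector $\mathbf a_t$ by $C(1+t)^{q+1}e^{-cn}$. The sampler uses fresh randomness, so

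$$\mathbb E\,G(x_{t+1})-b_n=\sum_{x\in\mathcal X}\mathbb E\big[G(x)\big(p_x(\mathbf a_t)-1/N\big)\big].$$

The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C. The Volume of Near-Optimal Designs

Assume $s>s_+$ and $\mathcal X=[0,1]^d$. Until Section C.3 we take $m=1$. We may then regard all layers as independent, identically distributed maps of $\mathbb R^d$.

### C.1 Supporting lemmas

For a $C^2$ map $\Phi$ with $D\Phi(u)$ invertible, define

$$A=2\|D\Phi(u)^{-1}\|,\qquad\Gamma=A+A^2\sup_{B(u,1)}\|D^2\Phi\|.\tag{4}$$

**Lemma 3 (Local inverse).** *(i) If $\Gamma r\le1$, then $\Phi$ has a $C^1$ right inverse $\psi:B(\Phi(u),r)\to B(u,Ar)$ with $\psi(\Phi(u))=u$. The function $\log|\det D\psi|$ differs from its value at the center by at most $d\Gamma r$.*

*(ii) There are $l\ge1$ and $\vartheta\in(0,1)$ such that a composition of $l$ layers satisfies $\mathbb EA^\vartheta\le3/4$ and $\mathbb E\Gamma^\vartheta<\infty$.*

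*Proof.* (i) We have $Ar\le1$. For $z\in B(u,Ar)$, it follows that

$$\|D\Phi(u)^{-1}D\Phi(z)-I\|\le\Gamma r/2\le1/2 .$$

For $y\in B(\Phi(u),r)$, the map $z\mapsto z-D\Phi(u)^{-1}(\Phi(z)-y)$ is thus a $\frac12$-contraction on $B(u,Ar)$. It moves $u$ by at most $Ar/2$, so it preserves this ball and has a unique fixed point $\psi(y)$. The inverse function theorem shows that $\psi$ is $C^1$. The last claim follows from $|\log|\det(I+E)||\le2d\|E\|$ for $\|E\|\le1/2$.

(ii) Since $s>s_+$, there is $\theta_0\in(0,1)$ with $a=\mathbb E(s\chi_1)^{-\theta_0}<1$. If $J$ is a layer Jacobian, then $|J^{-1}e_1|^{-1}$ is the distance from its first row to the span of the others. This distance has the law of $s\chi_1$. By rotation invariance, the same holds for every unit vector in place of $e_1$.

Independence of the Jacobians now gives $\mathbb E|D\Phi(u)^{-1}e_i|^{\theta_0}=a^l$. Hence $\mathbb EA^{\theta_0}\le2da^l\le1/4$ for large $l$. Put $\vartheta=\theta_0/4$. Jensen's inequality gives $\mathbb EA^\vartheta\le4^{-1/4}<3/4$. The Cauchy–Schwarz inequality and Lemma 1 give $\mathbb E\Gamma^\vartheta<\infty$. ∎

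We call $l$ consecutive layers a *block*. Along the orbit of a fixed point, the pairs $(A_i,\Gamma_i)$ defined by (4) for successive blocks are independent and identically distributed.

**Lemma 4 (Density on a ball).** *Let $h$ be the composition of the first $j\ge0$ blocks. With probability at least $1-\delta$, we have $h(\mathcal X)\subseteq B(0,\delta^{-C})$, and there is a ball $B\subseteq h(\mathcal X)$ of radius $\delta^C$, determined by $h$, such that*

$$\lambda(h^{-1}E)\ge\delta^C\operatorname{vol}E\qquad\text{for all Borel }E\subseteq B .$$

*The constant $C$ does not depend on $j$.*

*Proof.* For $x\in[1/4,3/4]^d$, use the orbit of $x$ to define

$$Y(x)=\prod_{i=1}^jA_i+\sum_{i=1}^j\Gamma_i\prod_{k=i+1}^jA_k .$$

By Lemma 3(ii) and the subadditivity of $t\mapsto t^\vartheta$, we have $\mathbb EY(x)^\vartheta\le C$, uniformly in $j$. Fix $r\in(0,1)$ and call $x$ *good* if $rY(x)\le1/(4d)$.

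For good $x$, apply Lemma 3(i) backward through the blocks, using radius $r_i=r\prod_{k>i}A_k$ at the output of block $i$. This is allowed because $\sum_i\Gamma_ir_i\le1/(4d)$. Also $r_0\le1/4$. We obtain a $C^1$ right inverse $\psi:B(h(x),r)\to\mathcal X$ of $h$ with $\psi(h(x))=x$. Its Jacobian determinant varies by a factor of at most $e^{1/2}<2$. We call $\psi$ a *branch*.

Each $x$ fails to be good with probability at most $Cr^\vartheta$. Fix $R\ge1$. By Markov's inequality and Lemma 1, with probability at least $1-Cr^\vartheta-C/R$, the good points have volume at least $2^{-d-1}$ and $h(\mathcal X)\subseteq B(0,R)$.

Cover $B(0,R)$ by a fixed list of at most $C(R/r)^d$ open balls of radius $r/2$. On the event just described, some ball in the list has a preimage containing good points of total volume at least $c(r/R)^d$. Let $B'$ be the first such ball. Each of these good points lies on a branch defined on all of $B'$. In particular, $B'\subseteq h(\mathcal X)$.

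The set on which two branches agree is closed in $B'$. It is also open, because $h$ is locally injective along a branch. Distinct branches over $B'$ therefore have disjoint images. These images are open, so there are countably many. For $E\subseteq B'$, a change of variables gives

$$\operatorname{vol}(\mathcal X\cap h^{-1}E)\ge\sum_\psi\operatorname{vol}\psi(E)\ge\frac{\operatorname{vol}E}{2\operatorname{vol}B'}\sum_\psi\operatorname{vol}\psi(B')\ge cR^{-d}\operatorname{vol}E .$$

The density of $\lambda$ is at least $(2/\pi)^d$. Take $r$ and $1/R$ to be large powers of $\delta$, and let $B$ be a smaller closed ball concentric with $B'$. ∎

**Lemma 5 (Coalescence of images).** *Let $B(u,r)\subseteq B(0,R)$, and let $\Phi$ be a composition of $k$ layers. Then*

$$\mathbb P\big\{\Phi(B(u,r))\ne\Phi(B(0,R))\big\}\le Ce^{-ck}\big(1+r^{-\vartheta}+R\big).$$

*Proof.* Let $u_i$, $E_i$ and $E_i'$ be the images of $u$, $B(u,r)$ and $B(0,R)$ after $i$ blocks. Let $\mathcal F_i$ be the σ-field generated by these blocks. Put $r_0=r$, $R_0=R$ and

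$$r_i=\min(r_{i-1}/A_i,\,1/\Gamma_i).$$

Let $R_i$ be the largest norm of an output of block $i$ on $B(0,R_{i-1})$. By Lemma 3(i) and induction,

$$B(u_i,r_i)\subseteq E_i\subseteq E_i'\subseteq B(0,R_i).$$

By Lemmas 1 and 3(ii), the process $V_i=r_i^{-\vartheta}+R_i$ satisfies, for some $C_0\ge1$,

$$\mathbb E[V_{i+1}\mid\mathcal F_i]\le\tfrac34V_i+C_0.\tag{5}$$

Put $v_0=16C_0$ and $\rho=v_0^{-1/\vartheta}$. If $V_i\le v_0$, then $B(u_i,\rho)\subseteq E_i$ and $E_i'\subseteq B(u_i,2v_0)$. Fix a continuous map $\varphi$ with $\varphi(y)=6y/\rho$ for $|y|\le\rho/2$ and $\varphi(y)=0$ for $|y|\ge\rho$. By (F3) and stationarity, there is a constant $p>0$ such that, with conditional probability $p$, the next layer $F$ satisfies

$$|F(u_i+y)-\varphi(y)|\le1\qquad\text{for all }|y|\le2v_0 .$$

Suppose this happens and $V_i\le v_0$. For $|z|\le1$, the map

$$y\mapsto\tfrac\rho6\big(z+\varphi(y)-F(u_i+y)\big)$$

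sends $B(0,\rho/2)$ into itself. By Brouwer's theorem it has a fixed point, at which $F(u_i+y)=z$. Thus $F(E_i)\supseteq B(0,1)$. On the other hand, $F(E_i'\setminus E_i)\subseteq B(0,1)$, because $\varphi$ vanishes outside $B(0,\rho)$. Hence $F(E_i)=F(E_i')$, and the two images agree from then on.

Let $I_i$ be the indicator of $E_i\ne E_i'$. Put $\omega=p/(2C_0)$ and $Z_i=I_i(1+\omega V_i)$. On $\{I_i=1\}$, inequality (5) gives

$$\mathbb E[Z_{i+1}\mid\mathcal F_i]\le\begin{cases}1-p+\omega(\frac34V_i+C_0),&V_i\le v_0,\\ 1+\omega(\frac34V_i+C_0),&V_i>v_0.\end{cases}$$

Both expressions are at most $1-p/2+\frac78\omega V_i$. Therefore $\mathbb EZ_i\le\max(1-p/2,\,7/8)^iZ_0$. Since $I_i\le Z_i$, the claim follows by taking $i=\lfloor k/l\rfloor$. ∎

### C.2 Proof of Theorem 3(i)

It suffices to obtain failure probability $C\delta$ and then rescale $\delta$. Put $p=d-2\eta\in(0,d)$ and $k_0=\lceil C'\log(1/\delta)\rceil$, where $C'$ is a large constant.

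*Deep networks, $n\ge k_0$.* Write $n=jl+k$ with $k_0\le k<k_0+l$. Then $g=\phi\circ h$, where $h$ consists of $j$ blocks and $\phi$ is an independent scalar-valued network of depth $k$. With probability at least $1-3\delta$, the following hold for some $r\ge\delta^C$, $R\le\delta^{-C}$ and $4\le M\le\delta^{-C}$:

- (a) $B(u,2r)\subseteq h(\mathcal X)\subseteq B(0,R)$, and the density bound of Lemma 4 holds on $B(u,2r)$.
- (b) $\phi(B(u,r))=\phi(B(0,R+1))$.
- (c) $\|D^2\phi\|\le M$ on $B(0,R+1)$.

Statement (a) is Lemma 4, whose constants do not depend on $C'$. Statement (b) follows from Lemma 5, applied conditionally on $h$, once $C'$ is large. Statement (c) follows from Lemma 1 and Markov's inequality, since $k\le C\log(1/\delta)$.

By (a) and (b), $G^\star$ is the maximum of $\phi$ over $B(0,R+1)$, and it is attained at some $u^\star\in B(u,r)$. This is an interior point of $B(0,R+1)$, so $\nabla\phi(u^\star)=0$. By (c), $\phi\ge G^\star-\varepsilon$ on the ball of radius $\min(r,\sqrt{\varepsilon/M})$ around $u^\star$. The density bound gives the lower estimate in (1).

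For the upper estimate, let $y\in B(0,R)$ satisfy $\phi(y)\ge G^\star-\varepsilon$. A step of length $\sqrt{\varepsilon/M}$ along the gradient stays in $B(0,R+1)$, so it gains at most $\varepsilon$. By (c), this forces $|\nabla\phi(y)|\le2\sqrt{M\varepsilon}$. Hence, for all $\varepsilon\in(0,1]$,

$$\lambda\{g\ge G^\star-\varepsilon\}\le(4M\varepsilon)^{p/2}\int|\nabla\phi(h(x))|^{-p}\,\lambda(dx).\tag{6}$$

For fixed $y$, the length $|\nabla\phi(y)|$ has the law of a product of $k$ independent copies of $s\chi_d$. Since $p<d$, the integral in (6) has mean at most $C^k\le\delta^{-C}$. Markov's inequality gives the upper estimate in (1).

*Shallow networks, $n<k_0$.* For $y\in\mathbb R^d$, put

$$\phi(y)=g\big(\sin^2(\pi y_1/2),\dots,\sin^2(\pi y_d/2)\big).$$

The middle term of (1) is the volume of $\{\phi\ge G^\star-\varepsilon\}\cap[0,1]^d$. The maximum of $\phi$ over all of $\mathbb R^d$ is $G^\star$, and it is attained in $[0,1]^d$. By Lemma 1, with probability at least $1-\delta$, we have $\|D^2\phi\|\le M$ everywhere, where $4\le M\le\delta^{-C}$.

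At least a fraction $2^{-d}$ of the ball of radius $\sqrt{\varepsilon/M}$ around a maximizer in the cube lies in the cube. This gives the lower estimate.

The argument for (6) also applies, with the integral replaced by $\int_{[0,1]^d}|\nabla\phi|^{-p}$. We have

$$|\nabla\phi|^{-p}\le\prod_i|\partial_i\phi|^{-p/d},\qquad \partial_i\phi=\tfrac\pi2\sin(\pi y_i)\,\partial_ig .$$

At a fixed point, $\nabla g$ has the law of $s\xi$ times a product of $n-1$ independent copies of $s\chi_d$, where $\xi$ is an independent standard Gaussian vector. Since $p/d<1$, the integral has mean at most $C^n\le\delta^{-C}$. Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 3(ii) and (iii)

Let $g^\star=\max_xg(x,w_1)$, so that $G^\star\le g^\star$. For $y\in\mathbb R$, define

$$P(y)=\lambda\{g(\cdot,w_1)\ge y\},\qquad Q(y)=\lambda\{G\ge y\}.$$

Each of $\mathbb E[Q(y)^2]$, $\mathbb E[Q(y)P(y)^m]$ and $\mathbb E[P(y)^{2m}]$ is the probability that $g\ge y$ at $2m$ random inputs. These inputs are almost surely distinct and independent of the network. Since $\lambda(B(x,r))\le C\sqrt r$ and $\theta<1/2$, their mutual distances have finite $(-\theta)$th moments. By Lemma 2, all three probabilities are within $Ce^{-cn}$ of $\pi_{2m}([y,\infty)^{2m})$. Hence there is $c_1>0$ such that, for every $y$,

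$$\mathbb E\big(Q(y)-P(y)^m\big)^2\le Ce^{-c_1n}.$$

Put $\zeta=e^{-c_1n/5}$. By Markov's inequality and a union bound, with probability at least $1-C\zeta$, we have $S\le1/\zeta$ and $|Q-P^m|\le\zeta$ on $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$. On this event $Q=P^m$ at the other points of $\zeta\mathbb Z$. Monotonicity then gives

$$P(y+\zeta)^m-\zeta\le Q(y)\le P(y-\zeta)^m+\zeta\qquad\text{for all }y.\tag{7}$$

Apply part (i) to $g(\cdot,w_1)$, with $\delta/2$ and $\eta/m$ in place of $\delta$ and $\eta$. Suppose $\delta,\varepsilon\ge e^{-cn}$. If $c$ is small enough, then $\zeta$ is smaller than any prescribed fixed power of $\delta\varepsilon$. In particular, $C\zeta\le\delta/2$ and $\zeta\le\varepsilon/2$. By (7),

$$Q(G^\star-\varepsilon)\ge Q(g^\star-\varepsilon)\ge P(g^\star-\varepsilon/2)^m-\zeta\ge\delta^C\varepsilon^\beta .$$

Since $Q(g^\star-\varepsilon)>0$, we also have $G^\star\ge g^\star-\varepsilon$. Therefore

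$$Q(G^\star-\varepsilon)\le P(g^\star-3\varepsilon)^m+\zeta\le\delta^{-C}\varepsilon^{\beta-\eta},$$

where the last inequality is trivial if $3\varepsilon>1$. This proves (ii).

Part (iii) follows from (i) and (ii) with $\varepsilon=\delta$, unless $m\ge2$ and $\delta<e^{-cn}$. In that case, Lemma 1 shows that with probability at least $1-\delta$ the function $G$ has Lipschitz constant at most $C^n/\delta\le\delta^{-C}$. All designs within distance $\delta^C$ of a maximizer are then $\delta$-optimal. ∎

## Appendix D. Proof of Theorem 4

Let $\Delta_i=G^\star-G(X_i)$ and $\Delta_*=\min_i\Delta_i$. By a Gaussian tail bound and a union bound, with probability at least $1-1/T$, every sample mean lies within its confidence radius. On this event, a design with $\Delta_i>\Delta_*$ is pulled at most $1+C\log T/(\Delta_i-\Delta_*)^2$ times. For every $\varepsilon\ge\Delta_*$, it follows that

$$\mathrm{Reg}_T\le2\varepsilon T+2mNS+C\log T\sum_{i:\,\Delta_i>2\varepsilon}\frac1{\Delta_i}.\tag{8}$$

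We always have $\mathrm{Reg}_T\le2TS$. By the choice of $\varepsilon_T$,

$$T\varepsilon_T=\varepsilon_T^{-\max(1,\beta)}=T^\alpha,\qquad N\le2T^\alpha .$$

*The bound in expectation.* Take $\varepsilon=\delta=T^{-c}$ with $c$ small. We may assume that $T$ is large enough that $\delta\le1/2$. On the event of Theorem 3(iii), the conditional probability that $\Delta_*>\delta$ is at most $\exp(-N\delta^C)\le\delta$. Thus (8) applies outside an event of probability at most $3\delta$. On that exceptional event, we use $\mathrm{Reg}_T\le2TS$ and the Cauchy–Schwarz inequality. This gives

$$\mathrm{BCR}_T\le2\delta T+CN+CN\delta^{-1}\log T+CT\sqrt\delta .$$

The right side is at most $CT^{1-c/2}$ when $c$ is small enough.

*The bound in probability.* Again it suffices to obtain failure probability $C\delta$. Put $\varepsilon=\delta^{-C'}\varepsilon_T$ for a large constant $C'$. If $\delta<1/T$ or $\varepsilon>1$, then $T\le\delta^{-C}$, and (2) follows from $\mathrm{Reg}_T\le2TS$ and Markov's inequality.

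Otherwise, (1) holds at all scales in $[\varepsilon_T,1]$ with probability at least $1-\delta$. For $m\ge2$, this uses $\min(\delta,\varepsilon_T)\ge1/T\ge e^{-cn}$. Fix a network for which (1) holds.

For large $C'$, the lower estimate in (1) gives $N\lambda\{G\ge G^\star-\varepsilon\}\ge1/\delta$. Hence $\Delta_*\le\varepsilon$ except with probability $e^{-1/\delta}\le\delta$. Summing the upper estimate in (1) over dyadic scales between $\varepsilon_T$ and 1 gives

$$\mathbb E\Big[\sum_{i:\,\Delta_i>\varepsilon_T}\frac1{\Delta_i}\ \Big|\ F_1,\dots,F_n\Big]\le N\delta^{-C}\varepsilon_T^{\min(\beta-1,0)-\eta}\log T\le\delta^{-C}T^{\alpha+\eta/2}\log T .$$

Apply Markov's inequality to this sum and to $S$, and substitute into (8). This proves (2). ∎

For finite $\mathcal X$, run the same index rule on all designs. Then $\Delta_*=0$, and (8) with $\varepsilon=\sqrt{(\log T)/T}$ gives $\mathrm{BCR}_T\le C\sqrt{T\log T}$ for every $s$ and $n$, as stated in Section 3.2.
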